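\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{A Zero-Counting Criterion for Decentralized Networked Control of Passive Plants: Stochastic Delays and Poisson Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines exactly when independent networks, subject to stochastic delays and Poisson denial-of-service attacks, can globally stabilize all passive plants of a given smoothness. The plants are finite-dimensional and zero-state detectable. Their storage function is proper and dominates the squared output, and its zero set is the target. Each network carries bounded commands to zero-order holds, one acknowledged packet at a time. Delays and attack durations have finite means. We prove that all such plants with $r$ locally bounded derivatives can be stabilized in probability by output feedback if and only if every network meets three conditions: its delays can be arbitrarily short, the Laplace transform of its delay has no zero whose real part equals the attack rate, and this transform has at most $r$ zeros with larger real part. For analytic plants, or with state feedback, only the second condition remains. Sufficiency is attained by one decentralized strategy that knows neither the plant nor the delay and attack statistics. Necessity holds against all causal strategies. Neither the minimum inter-transmission times nor the attack durations enter the criterion. Apart from exceptional values, it bounds the attack rate from below rather than from above.
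\end{abstract}

\begin{IEEEkeywords}
Passivity, stochastic network delay, denial-of-service attack, Poisson process, stability in probability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{tability} of nonlinear networked control systems is usually guaranteed by upper bounds on transmission intervals and delays \cite{heemels}, and on the frequency and duration of denial-of-service (DoS) attacks \cite{depersis}, \cite{dolk}. Zhang, Jin and Su \cite{zhang} give sufficient conditions of this type for several independent networks with stochastic delays and Poisson pulsing attacks. Their application is rigid-body attitude control, and they leave attacks of positive duration open. In their model an attack destroys the packet that is in flight, so it changes the delay distribution of the packets that survive.

We ask which restrictions on such networks are really necessary when the plant is passive. This class includes rigid bodies and many other mechanical systems. Without a network, damping feedback stabilizes it globally under a detectability condition \cite{jq}, \cite{biw}. With delays and holds, a damping command may arrive in the wrong phase and inject energy. Passivity-based network designs insert a passivating transformation between plant and network \cite{as}, \cite{rahnama}, which a bare hold does not provide. The predictor designs in \cite{kk1}, \cite{kk2} handle long delays and holds, but use a plant model and known delays, together with sampled-data stabilizability or fast sampling. Model-free stabilization is classical for linear plants \cite{martensson}, and exact limits under random actuation are known for scalar linear plants \cite{ranade}. We know of no published necessary and sufficient condition for nonlinear passive plants over delayed and attacked networks.

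Our first contribution is such a condition, for the plants and networks of Assumptions 1--3 below. Let network $i$ have delay law $F_i$ and attack rate $\lambda_i$. Theorem 4 states that all plants with $r$ locally bounded derivatives can be stabilized by output feedback if and only if, for every $i$, $0\in\supp F_i$ and
\[
\hat F_i(z):=\int e^{-z\tau}F_i(d\tau)
\]
has no zero on the line $\re z=\lambda_i$ and at most $r$ zeros to its right. Thus each zero beyond the attack rate costs one derivative of the plant. Raising the attack rate can only reduce the number of these zeros. For uniformly distributed delays on $[0,\tau_{mad}]$, the criterion fails without attacks and holds at every positive attack rate.

Our second contribution is an explicit decentralized strategy that achieves uniform global asymptotic stability in probability whenever the criterion holds. It permits any minimum inter-transmission time and any law of attack durations with finite mean, which settles the duration question of \cite{zhang} for this class of plants and networks. Each sender correlates its past outputs with the work done by its commands. The resulting energy balance is related to energy tanks \cite{franken} and to the kernel identity used in defensive forecasting \cite{vovk}. The analysis uses occupation measures, as in stochastic approximation \cite{benaim}, and Nyman's theorem \cite{nyman}. The strategy has function-valued memory and a decreasing gain, and we claim no convergence rate.

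Our third contribution is a matching converse. When the criterion fails, we construct a plant in the class for which every causal output strategy converges with probability zero from some initial state. This includes centralized and randomized strategies that know the model.

Section \ref{pre} describes the plants, networks, attacks and strategy. Section \ref{main} states the conditions and proves sufficiency and necessity. Section \ref{ex} gives examples, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}

\subsection{Notations}

Write $\bar N:=\{1,\dots,N\}$, $\imath:=\sqrt{-1}$, and $|x|_\A$ for the distance from $x$ to $\A$. A hat denotes the Laplace transform on $\re z\ge0$. Zeros are counted with multiplicity. A map is in $W^{r,\infty}_{loc}$ if it is $C^{r-1}$ with locally Lipschitz derivatives of order $r-1$. The shift of a path $X$ is $\Theta_tX:=X(t+\cdot)$. We use four classical facts.

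\begin{itemize}
\item[F1)] (Nyman \cite{nyman}; see \cite[Sec.~4.7]{dales}.) Let $\kappa\in L^1(\R_{\ge0})$ satisfy $0\in\supp\kappa$ and $\hat\kappa(z)\ne0$ for $\re z\ge0$. Then the right translates of $\kappa$ span a dense subspace of $L^1(\R_{\ge0})$.
\item[F2)] (Choquet--Deny; see \cite[Ch.~XI]{feller}.) If $D$ has a density, every bounded continuous solution of $p(t)=\E p(t+D)$ on $\R$ is constant.
\item[F3)] A martingale with uniformly bounded increments tends to $-\infty$ with probability zero \cite[Thm.~4.3.1]{durrett}.
\item[F4)] (Smale's horseshoe \cite{smale}.) There are a smooth diffeomorphism $\Pi$ of the sphere $S^2$ and a smooth $\vartheta:S^2\to[-1,1]$ such that every sequence in $\{-1,1\}^{\mathbb Z}$ equals $(\vartheta(\Pi^lq))_{l\in\mathbb Z}$ for some $q\in S^2$.
\end{itemize}

\subsection{Passive Plants}

Consider
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad y=h(x),\qquad u,y\in\R^m,
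\end{equation}
with $f$ and $h$ locally Lipschitz. The state lies in a closed set $\mathbb X\subseteq\R^n$ that is forward invariant under piecewise constant inputs.

\textbf{Assumption 1.} There is a $C^1$ function $V$ whose restriction to $\mathbb X$ is nonnegative, has compact sublevel sets, and has a nonempty zero set $\A$. On $\mathbb X$,
\begin{itemize}
\item[A1)] $\langle\nabla V(x),f(x,u)\rangle\le u^Th(x)$ for all $u$;
\item[A2)] $|h(x)|^2\le cV(x)$ for some constant $c$;
\item[A3)] every solution with $u\equiv0$ and $y\equiv0$ tends to $\A$.
\end{itemize}

Items A1) and A3) are passivity and zero-state detectability. Item A2) holds when $y$ is a velocity and $V$ dominates a kinetic energy with inertia bounded below. By A1)--A2), solutions under bounded inputs exist for all $t\ge0$. No growth bound is placed on $f$. Solutions with $u\equiv0$ are called \emph{free}.

For an integer $r\ge1$, let $\mathcal P_r$ be the class of plants, of any dimension $n$, that satisfy Assumption 1 and have $f(\cdot,0),h\in W^{r,\infty}_{loc}$. Thus $\mathcal P_1$ contains all plants above. Let $\mathcal P_{an}$ be the subclass in which $f(\cdot,0)$ and $h$ are real analytic.

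\subsection{Networked Control Configuration}

The ports $a\in\{1,\dots,m\}$ are partitioned into nonempty sets $\mathcal I_1,\dots,\mathcal I_N$, and network $\mathcal N_i$ serves $\mathcal I_i$. Fix an actuator bound $\bar u\in(0,\infty)$. A packet names one port $a\in\mathcal I_i$ and a value in $[-\bar u,\bar u]$. If it is delivered, $u_a$ takes that value and holds it until the next delivery to port $a$. Initially $u=0$.

The $j$th packet is sent at $t^i_j$ and is due at $t^i_j+\tau^i_j$. At that instant an acknowledgement tells the sender whether it was delivered. This is the configuration of \cite{zhang} with a static controller, except that the sender may transmit a computed value in place of a raw sample.

\textbf{Assumption 2.} The delays $\tau^i_j\ge0$ are i.i.d.\ with law $F_i$ and finite mean. For a given $\tau^i_{miet}>0$, transmissions satisfy
\[
t^i_{j+1}\ge t^i_j+\max\{\tau^i_{miet},\tau^i_j\}.
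\]

Hence each network has at most one packet in flight, as in the small-delay case of \cite{zhang}, and Zeno behavior is excluded.

An \emph{output strategy} chooses the transmission times and packets causally from the outputs, the acknowledgements and independent randomization. A \emph{state strategy} may also observe $x$. Both may be centralized and may depend on the plant and the network statistics. An output strategy is not told the initial state.

\subsection{Poisson DoS Attack}

\textbf{Assumption 3.} Attacks on $\mathcal N_i$ begin at the points of a Poisson process on $\R_{\ge0}$ with rate $\lambda_i\ge0$. They occupy closed intervals, possibly overlapping, whose lengths are i.i.d.\ with finite mean $\bar\ell_i$. A packet is delivered if and only if $[t^i_j,t^i_j+\tau^i_j]$ meets no attack. The delays, Poisson processes and lengths are all independent.

Pulsing attacks are the case $\bar\ell_i=0$.

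Fix a network and drop its index. Let $\mathcal F_j$ be generated by the initial state, the randomization, the delays and attacks of the other networks, $\tau_1,\dots,\tau_{j-1}$, and the attacks begun by time $t_j$. Let $\mathbf 1_j$ indicate delivery of packet $j$. By the strong Markov property of the Poisson process, for bounded $\psi$ and on $\{t_j<\infty\}$,
\begin{equation}\label{tilt}
\E[\mathbf 1_j\psi(\tau_j)\mid\mathcal F_j]
=\mathbf 1_{\{\text{no attack at }t_j\}}\int e^{-\lambda\tau}\psi(\tau)F(d\tau).
\end{equation}

\subsection{Transmission Strategy}\label{strategy}

Put $x(t):=x_0$ for $t\le0$. The \emph{record} of port $a$ at time $t$ is the element $\Phi_a(\Theta_tx)$ of a Hilbert space $H$. The output strategy $\mathcal S_y$ uses the past of the port's own output:
\[
\Phi_a(X)(\theta):=h_a(X(-\theta)),\quad H:=L^2(\R_{\ge0},e^{-\theta}d\theta).
\]
The state strategy $\mathcal S_x$ uses
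\[
\Phi_a(X):=e^{-|X(0)-\,\cdot\,|^2},\quad H:=L^2(\R^n).
\]
Otherwise the two are identical. Each sender runs the following rule on its own, and we omit the index $i$.

At time $0$, and after every acknowledgement, the sender waits for $\tau_{miet}$ plus an independent $Exp(1)$ time and then transmits. Transmissions are grouped into cycles $[T_k,T_{k+1})$, $k\ge1$. Set $T_1:=0$, $M_0:=1$ and $\xi_1:=0\in H^{\mathcal I}$.

\emph{Command.} Let $s_k$ be the first transmission instant of cycle $k$. Draw $a_k\in\mathcal I$ uniformly and independently. Let $Y_k\in H^{\mathcal I}$ have component $a_k$ equal to $\Phi_{a_k}(\Theta_{s_k}x)$ and all other components zero. Compute
\begin{equation}\label{command}
\begin{split}
M_k&:=\max\{M_{k-1},\ \|Y_k\|,\ \|Y_k\|\|\xi_k\|/\bar u\},\\
\phi_k&:=Y_k/M_k,\qquad v_k:=\langle\xi_k,\phi_k\rangle/k,
\end{split}
\end{equation}
and send $v_k$ to port $a_k$. Note that $\|\phi_k\|\le1$ and $|v_k|\le\bar u/k$.

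\emph{Reset.} Whether or not the command was delivered, send the value $0$ to port $a_k$ until one such packet is delivered. That instant is $T_{k+1}$.

\emph{Update.} Let $I_k$ be the interval from the delivery of the command to $T_{k+1}$, or $I_k:=\emptyset$ if the command was lost. Set
\begin{equation}\label{update}
w_k:=\int_{I_k}y_{a_k}(t)\,dt,\qquad
\xi_{k+1}:=\frac{k\xi_k-w_k\phi_k}{k+1}.
\end{equation}

The timing does not depend on the plant or its initial state. It is described by $\eta_k:=(a_k,e_k,J_k,D_k)$, where $e_k:=s_k-T_k$, $J_k:=I_k-s_k$ and $D_k:=T_{k+1}-T_k$. Define the kernel
\[
\kappa(\sigma):=\PP(\sigma\in J_1).
\]

\textbf{Proposition 1.} Let Assumptions 2--3 hold. The $\eta_k$ are i.i.d.\ and independent across networks, and $D_1$ has a density and a finite mean. The kernel $\kappa$ is integrable. In $\re z\ge0$, the zeros of $\hat\kappa(z)$ are those of $\hat F(\lambda+z)$. If $0\in\supp F$, then $0\in\supp\kappa$.

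\textbf{Proof:} The transmission instants depend only on the waits and delays, so they are independent of the attacks. No attack is active at a delivery, so the network regenerates there. This gives the independence claims.

Let $L$ be the time of the first delivery. Every acknowledgement time has a density because of the exponential waits, and hence so do $L$ and $D_1$.

The number of attacks meeting $[t,t+\tau]$ is Poisson with mean at most $\lambda(\bar\ell+\tau)$. Each packet is therefore delivered with probability at least $p_0:=e^{-\lambda\bar\ell}\hat F(\lambda)>0$. The indices of the delivered packets form a renewal sequence with at least $p_0n$ expected points in $[1,n]$. By the elementary renewal theorem, its mean gap is at most $1/p_0$. Wald's identity gives $\E L<\infty$. A cycle ends at its first or second delivery, so $\E D_1\le2\E L$.

Let $q_0>0$ be the probability that no attack is active at $s_1$. Given that the command is delivered with delay $\tau$, the set $J_1$ has the law of $[\tau,\tau+L)$. By (\ref{tilt}),
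\[
\hat\kappa(z)=q_0\,\hat F(\lambda+z)\,\frac{1-\E e^{-zL}}{z}.
\]
The last factor equals $\E L$ at $z=0$. It has no zero elsewhere in $\re z\ge0$, since there $|\E e^{-zL}|<1$. Finally, $L\ge\tau_{miet}$ gives $\kappa(\sigma)=q_0\int_{[0,\sigma]}e^{-\lambda\tau}F(d\tau)$ for $0<\sigma<\tau_{miet}$. \qed

\section{Mathematical Formulation}\label{main}

We use the stability notion of \cite{zhang}, stated for the plant state in ordinary time, with the strategy started from its prescribed initialization.

\textbf{Definition 1.} The set $\A$ is \emph{uniformly globally stable in probability} (UGSp) if the implication
\[
|x_0|_\A\le\delta\ \Longrightarrow\ \PP\Big(\sup_{t\ge0}|x(t)|_\A\le\varepsilon\Big)\ge1-\rho
\]
holds for some $\delta>0$ given any $\varepsilon,\rho>0$, and for some $\varepsilon>0$ given any $\delta,\rho>0$. It is \emph{uniformly globally attractive in probability} (UGAp) if, given any $\delta,\varepsilon,\rho>0$, there is $t_*$ such that the implication holds with the supremum over $t\ge t_*$. It is \emph{uniformly globally asymptotically stable in probability} (UGASp) if it is both.

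UGAp implies that $|x(t)|_\A\to0$ almost surely.

\subsection{Constraints}

Define
\[
d_i(\lambda):=\#\{z:\ \re z>\lambda,\ \hat F_i(z)=0\}.
\]
Since $\hat F_i>0$ on $\R_{\ge0}$, the zeros occur in nonreal conjugate pairs, so $d_i(\lambda)$ is even or infinite.

\textbf{Condition 1.} For every $i\in\bar N$, $\hat F_i$ has no zero on the line $\re z=\lambda_i$.

\textbf{Condition 2} (order $r$). For every $i\in\bar N$, $0\in\supp F_i$ and $d_i(\lambda_i)\le r$.

The next lemma links zeros to smoothness. It will be applied to the autocorrelation of an output.

\textbf{Lemma 1.} Let $\kappa\in L^1(\R_{\ge0})$ be real, with $\hat\kappa(\imath\omega)\ne0$ for all $\omega\in\R$. Let $R(t)=\int e^{-\imath\omega t}\mu(d\omega)$ for a finite positive measure $\mu$, and suppose that
\begin{equation}\label{wh}
\int_0^\infty\kappa(\sigma)R(\sigma+\theta)\,d\sigma=0\quad\text{for all }\theta\ge0.
\end{equation}
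Then $\mu=0$ in each of the following cases:
\begin{itemize}
\item[1)] the identity in (\ref{wh}) holds for all real $\theta$;
\item[2)] $R$ extends to a bounded holomorphic function on a strip around $\R$;
\item[3)] $0\in\supp\kappa$, $\hat\kappa$ has $d\le r$ zeros in $\re z>0$, and $\int\omega^{2r}\mu(d\omega)<\infty$.
\end{itemize}

\textbf{Proof:} The left side of (\ref{wh}) equals $\int\hat\kappa(\imath\omega)e^{-\imath\omega\theta}\mu(d\omega)$. In case 1), uniqueness of Fourier transforms gives $\hat\kappa(\imath\omega)\mu(d\omega)=0$, so $\mu=0$. In case 2), the left side is holomorphic in $\theta$ on the strip, so case 1) applies.

In case 3), let $z_1,\dots,z_d$ be the zeros and let $Q(z):=\prod_l(z-z_l)$, a real polynomial. If $d\geq1$, then because $\hat\kappa(z_1)=0$ we may set
\[
\kappa_1(t):=\int_0^te^{z_1(t-\sigma)}\kappa(\sigma)d\sigma
=-\int_t^\infty e^{z_1(t-\sigma)}\kappa(\sigma)d\sigma .
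\]
The second expression shows that $\kappa_1$ is integrable. The first gives $\kappa_1(0)=0$ and $\kappa_1'-z_1\kappa_1=\kappa$. Hence $\hat\kappa_1=\hat\kappa/(z-z_1)$ and $0\in\supp\kappa_1$. After $d$ such steps, $\hat\kappa=Q\hat\kappa_*$, where $\kappa_*$ satisfies the hypotheses of F1).

Put $S(t):=\int Q(\imath\omega)e^{-\imath\omega t}\mu(d\omega)$. Since $2d\le2r$, this function is bounded and of class $C^d$. Equation (\ref{wh}) becomes
\[
\int_0^\infty\kappa_*(\sigma)S(\sigma+\theta)\,d\sigma=0\quad\text{for all }\theta\ge0.
\]
By F1), $S=0$ on $\R_{\ge0}$. Its derivatives up to order $d$ therefore vanish at $0$, and
\[
0=\big[Q(\tfrac{d}{dt})S\big](0)=\int|Q(\imath\omega)|^2\mu(d\omega).
\]
As $Q$ has no zero on the imaginary axis, $\mu=0$. \qed

\subsection{Stability Guarantee}

Throughout this subsection, Assumptions 1--3 hold and the strategy is $\mathcal S_y$ or $\mathcal S_x$. For $t$ in cycle $k$ of network $i$, put
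\[
w(t):=\int_{I_k\cap[0,t]}y_{a_k},\qquad \chi_i(t):=\xi_k-\frac{w(t)}{k}\phi_k,
\]
and $b_i(t):=D_k/k^2$. Define $b:=\sum_ib_i$, $B:=\int_0^\infty b$, and the certification candidate
\[
\U(t):=V(x(t))+\frac12\sum_{i=1}^N\|\chi_i(t)\|^2 .
\]
Neither $b$ nor $B$ depends on the plant or on $x_0$.

\textbf{Proposition 2.} Almost surely, $B<\infty$ and
\begin{equation}\label{bound}
\sup_{t\ge0}\U(t)\le e^{cB}V(x_0).
\end{equation}
Moreover, for $0\le t'\le t$,
\begin{equation}\label{balance}
\begin{split}
\U(t)+\sum_{i=1}^N\ &\sum_{k:\,T^i_{k+1}\in(t',t]}\frac{\|\xi^i_{k+1}\|^2}{k}\\
&\le\U(t')+ce^{cB}V(x_0)\int_{t'}^\infty b .
\end{split}
\end{equation}

\textbf{Proof:} We have $B=\sum_i\sum_k(D^i_k/k)^2$. Since $\E D_1<\infty$, the series $\sum_k\E\min\{1,D_k^2/k^2\}$ converges. Hence $B<\infty$ almost surely.

During flows, network $i$ supplies the power $v_ky_{a_k}$ on $I_k$ and none otherwise. On $I_k$,
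\[
\frac{d}{dt}\frac{\|\chi_i\|^2}{2}=-v_ky_{a_k}+\frac{\|\phi_k\|^2}{k^2}\,w\,y_{a_k},
\]
and $\chi_i$ is constant on the rest of the cycle. Let $\U^*(t):=\sup_{t''\le t}\U(t'')$. By A2), $|w\,y_{a_k}|\le cD_k\U^*$. Together with A1), this gives $\dot\U\le cb\,\U^*$.

At $T_{k+1}$, by (\ref{update}), $\chi_i$ jumps from $(1+1/k)\xi_{k+1}$ to $\xi_{k+1}$. So $\U$ drops by at least $\|\xi_{k+1}\|^2/k$.

It follows that $\U^*(t)\le V(x_0)+c\int_0^tb\,\U^*$, and Gronwall's inequality gives (\ref{bound}). Integrating from $t'$ and retaining the drops gives (\ref{balance}). \qed

\textbf{Theorem 1.} Under Assumptions 1--3, both $\mathcal S_y$ and $\mathcal S_x$ render $\A$ UGSp.

\textbf{Proof:} Given $\rho$, choose $C$ with $\PP(e^{cB}\le C)\ge1-\rho$. On this event $\sup_tV(x(t))\le CV(x_0)$. The claim follows because $V$ is continuous and proper on $\mathbb X$ and vanishes exactly on $\A$. \qed

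The next result says that, in the long run, the records are uncorrelated with the work that a unit command would do.

\textbf{Proposition 3.} Fix $x_0$. Almost surely, $\U(t)$ and $V(x(t))$ have a common limit $V_\infty$. Furthermore, there is a shift-invariant probability measure $\nu$, carried by free solutions $X:\R\to\mathbb X$ with $V(X)\equiv V_\infty$, such that for all $i\in\bar N$ and $a\in\mathcal I_i$,
\begin{equation}\label{orth}
\int\Phi_a(X)\,\bar w_a(X)\,\nu(dX)=0\quad\text{in }H.
\end{equation}
Here $\bar w_a(X):=\int_0^\infty\kappa^i(\sigma)h_a(X(\sigma))\,d\sigma$, and $\kappa^i$ is the kernel of network $i$.

\textbf{Proof:} \emph{Step 1: the memory vanishes.} By (\ref{balance}), $\U$ converges and $\sum_k\|\xi_{k+1}\|^2/k<\infty$ in each network. By (\ref{bound}), $x$ and $\xi_k$ are bounded. So, for a finite random $C$,
\[
|w_k|\le CD_k,\qquad\|\xi_{k+1}-\xi_k\|\le C(1+D_k)/k .
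\]
By the law of large numbers, the variation of $\xi_k$ over $n\le k\le(1+\delta)n$ is at most $C\delta(1+\E D_1)+o(1)$.

Suppose that $\|\xi_n\|\ge2\varepsilon$ infinitely often. For a small fixed $\delta$, infinitely many of these blocks then have $\|\xi_k\|\ge\varepsilon$ throughout. This contradicts the convergence of the series. Thus $\xi_k\to0$. Since $D_k/k\to0$, also $\chi_i\to0$, which proves the first claim.

By (\ref{update}), $\xi_n=-n^{-1}\sum_{k<n}w_k\phi_k$. The sequence $M_k$ is nondecreasing and bounded, and the averages of $|w_k|$ are bounded. Therefore
\begin{equation}\label{emp}
\frac1n\sum_{k\le n}w_kY_k\to0 .
\end{equation}

\emph{Step 2: averaging over cycles.} It suffices to work on the event $\{\sup_tV(x(t))\le K\}$ for each integer $K$. Let $C_K$ bound $|f|$ for $x\in\mathbb X$, $V(x)\le K$ and $u\in[-\bar u,\bar u]^m$. Let $\mathcal K$ be the set of $C_K$-Lipschitz paths from $\R$ to $\{x\in\mathbb X:V(x)\le K\}$. Under locally uniform convergence, $\mathcal K$ is a compact metric space on which $\Theta$ is a continuous flow.

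Fix a network and put $X_k:=\Theta_{T_k}x$. Let $G(X,\eta)$ be measurable, continuous in $X\in\mathcal K$, and bounded by a constant times $1+D$. Put $\bar G(X):=\E G(X,\eta_1)$, a continuous function. We claim that, almost surely on our event,
\begin{equation}\label{lln}
\frac1n\sum_{k\le n}\big[G(X_k,\eta_k)-\bar G(X_k)\big]\to0 .
\end{equation}

Let $\tilde X_k$ agree with $X_k$ up to time $0$ and continue as a free solution. If this path is not in $\mathcal K$, replace it by a fixed element of $\mathcal K$. By A1), this does not happen on our event. The path $\tilde X_k$ is determined by $\eta_1,\dots,\eta_{k-1}$ and the cycles of the other networks. Hence $G(\tilde X_k,\eta_k)-\bar G(\tilde X_k)$ are martingale differences.

Their averages tend to zero. Indeed, the strong law for bounded differences applies to $G\mathbf 1_{\{D\le\ell\}}$. The remainder contributes at most a constant times $\E[(1+D_1)\mathbf 1_{\{D_1>\ell\}}]$, which tends to zero as $\ell\to\infty$.

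Next, $u(t)\to0$ because $|v_k|\le\bar u/k$. By Gronwall's inequality, the distance between $X_k$ and $\tilde X_k$ tends to zero. Let $o_\delta(\eta)$ be the modulus of continuity of $G(\cdot,\eta)$. Replacing $\tilde X_k$ by $X_k$ changes the averages asymptotically by at most $2\E o_\delta(\eta_1)$, for every $\delta>0$. This tends to zero with $\delta$ by dominated convergence, which proves (\ref{lln}). Below we use (\ref{lln}) for countably many $G$ only.

\emph{Step 3: one measure for all networks.} Choose times $\bar t_n\to\infty$ such that the occupation measures $\bar t_n^{-1}\int_0^{\bar t_n}\delta_{\Theta_tx}\,dt$ converge weakly to some $\nu$. This measure is shift-invariant. Since $u\to0$ and $V\to V_\infty$, it is carried by free solutions with $V\equiv V_\infty$.

Fix a network. Let $k_n$ count its cycles completed by $\bar t_n$, and let $\nu'$ be any limit point of $k_n^{-1}\sum_{k\le k_n}\delta_{X_k}$. Let $\psi$ range over a countable dense subset of $C(\mathcal K)$.

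Apply (\ref{lln}) to $G=\psi(\Theta_DX)$. Since $\Theta_{D_k}X_k=X_{k+1}$,
\[
\int\psi\,d\nu'=\int\E\psi(\Theta_{D_1}X)\,\nu'(dX).
\]
By density this holds for all $\psi\in C(\mathcal K)$. Applying F2) to $t\mapsto\int\psi\circ\Theta_t\,d\nu'$ shows that $\nu'$ is shift-invariant.

Now apply (\ref{lln}) to $G=\int_0^D\psi(\Theta_tX)\,dt$. Both $\bar t_n/k_n$ and $T_{k_n+1}/k_n$ tend to $\E D_1$, so $\int\psi\,d\nu=\int\psi\,d\nu'$. Hence $\nu'=\nu$.

\emph{Step 4: orthogonality.} For $\psi$ in a countable dense subset of $H$, and $\eta=(a',e,J,D)$, take
\[
G(X,\eta):=\mathbf 1_{\{a'=a\}}\langle\psi,\Phi_a(\Theta_eX)\rangle\int_Jh_a(X(e+\sigma))\,d\sigma .
\]
Then $G(X_k,\eta_k)$ is the inner product of $\psi$ with component $a$ of $w_kY_k$. By (\ref{emp}), (\ref{lln}) and Step 3, $\int\bar G\,d\nu=0$. Shift invariance removes $e$, and $a'$ is independent of $J$. Fubini's theorem gives
\[
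\int\bar G\,d\nu=\frac1{|\mathcal I_i|}\int\langle\psi,\Phi_a(X)\rangle\,\bar w_a(X)\,\nu(dX),
\]
and (\ref{orth}) follows. \qed

\textbf{Theorem 2.} Let Assumptions 1--3 and Condition 1 hold. Then $\A$ is UGAp in each of the following cases:
\begin{itemize}
\item[1)] the strategy is $\mathcal S_x$;
\item[2)] the strategy is $\mathcal S_y$ and the plant is in $\mathcal P_{an}$;
\item[3)] the strategy is $\mathcal S_y$, the plant is in $\mathcal P_r$, and Condition 2 holds with order $r$.
\end{itemize}

\textbf{Proof:} Fix $x_0$, take $\nu$ from Proposition 3, and fix a port $a\in\mathcal I_i$. The function
\[
R(t):=\int h_a(X(t))\,h_a(X(0))\,\nu(dX)
\]
is continuous and positive definite, so it has a spectral measure $\mu$. By Proposition 1 and Condition 1, $\hat\kappa^i$ has no zero on the imaginary axis. We check the corresponding case of Lemma 1.

In case 1), $\bar w_a(X)$ is a function of $X(0)$, by uniqueness of free solutions. Equation (\ref{orth}) says that this function times the law of $X(0)$ is a signed measure whose Gaussian convolution vanishes. So the measure vanishes, and $\bar w_a=0$ $\nu$-almost everywhere. Multiplying by $h_a(X(-\theta))$ and integrating gives (\ref{wh}) for all real $\theta$.

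In cases 2) and 3), equation (\ref{orth}) is (\ref{wh}) for almost every $\theta\ge0$, and hence for all $\theta\ge0$ by continuity. The paths carrying $\nu$ are free solutions in one compact set.

In case 2), local existence for holomorphic differential equations extends all functions $h_a(X(\cdot))$ to a common strip with a common bound. The same is then true of $R$.

In case 3), the derivatives of order $r-1$ of these functions are uniformly Lipschitz. Their $r$th differences with step $\delta$ are thus uniformly $O(\delta^r)$. Taking mean squares gives
\[
\int|2\sin(\omega\delta/2)|^{2r}\mu(d\omega)=O(\delta^{2r}),
\]
so $\int\omega^{2r}d\mu<\infty$ by Fatou's lemma. Proposition 1 and Condition 2 supply the other hypotheses.

In every case $R(0)=0$ for all ports. Thus $\nu$-almost every path has $y\equiv0$. By A3), $V_\infty=0$, and so $\U(t)\to0$ almost surely.

It remains to prove uniformity. Fix a compact set $K_0\subset\mathbb X$ and $\varepsilon,\rho>0$. Choose $t_0$ such that
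\[
\PP\Big(ce^{cB}\max_{K_0}V\int_{t_0}^\infty b>\frac\varepsilon2\Big)<\frac\rho2 .
\]
For each $x_0\in K_0$ there is $t'\ge t_0$ with $\PP(\U(t')<\varepsilon/2)>1-\rho/2$. For fixed cycle data, $\U(t')$ is continuous in the initial state, by (\ref{command})--(\ref{update}). By Fatou's lemma, the same inequality holds on a neighborhood of $x_0$. Cover $K_0$ by finitely many such neighborhoods, and let $t_*$ be the largest of their times $t'$. Then (\ref{balance}) gives $\PP(\sup_{t\ge t_*}\U(t)\le\varepsilon)\ge1-\rho$ for all $x_0\in K_0$. Since $V\le\U$, this proves UGAp. \qed

\subsection{Necessity of the Constraints}

\textbf{Theorem 3.} Let Assumptions 2--3 hold.
\begin{itemize}
\item[1)] If Condition 1 fails, there are a plant in $\mathcal P_{an}$ and an initial state such that $\PP(|x(t)|_\A\to0)=0$ under every state strategy.
\item[2)] If Condition 2 fails with order $r$, there is a plant in $\mathcal P_r$ such that every output strategy has $\PP(|x(t)|_\A\to0)=0$ from some initial state. If $0\notin\supp F_i$ for some $i$, the plant can be taken $C^\infty$.
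\end{itemize}

\textbf{Proof:} Fix a network that violates the condition, drop its index, and fix one of its ports $a$. Both plants have state $(p,\varrho)\in\Sigma\times\R$, where $p$ follows an autonomous flow on a compact manifold $\Sigma$, and
\begin{equation}\label{bad}
\dot\varrho=-\beta(p)\varrho+u_ag(p)\tanh\varrho,\qquad y_a=g(p)\,\varrho\tanh\varrho,
\end{equation}
with $\beta\ge0$. The other inputs have no effect and the other outputs are zero. With $V=\varrho^2/2$ and $\A=\Sigma\times\{0\}$, items A1) and A2) hold.

Take $\varrho(0)=1$. Along an orbit on which $\beta=0$,
\begin{equation}\label{log}
\log\sinh\varrho(t)=\log\sinh1+\int_0^tu_a(\sigma)\,g(p(\sigma))\,d\sigma .
\end{equation}
It suffices to show that this integral tends to $-\infty$ with probability zero.

\emph{Part 1).} Let $\hat F(\lambda+\imath\omega)=0$, so that $\omega\ne0$. Let $p$ rotate on the unit circle at speed $\omega$, and take $g(p)=p_1$ and $\beta=0$. This plant is analytic and satisfies A3). Start it at $p=(1,0)$.

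Let $\delta_j$ be the change in $u_a$ that packet $j$ would cause, with $\delta_j:=0$ if that packet is never sent. Since no other packet of this network is in flight, $\delta_j$ is $\mathcal F_j$-measurable. Also $|\delta_j|\le2\bar u$. Integration by parts shows that the integral in (\ref{log}) equals
\[
\frac{u_a(t)\sin\omega t}{\omega}-\sum_{j:\,t_j+\tau_j\le t}\frac{\delta_j\mathbf 1_j\sin\omega(t_j+\tau_j)}{\omega}.
\]
The first term is bounded. By (\ref{tilt}), the summands are bounded martingale differences. Now apply F3).

\emph{Part 2), Step 1: a response that the network averages to zero.} We construct a nonzero real $\alpha\in W^{r,\infty}(\R)$ that vanishes on $(-\infty,0]$ and whose derivatives up to order $r$ decay exponentially. Its tail integral $A(t):=\int_t^\infty\alpha$ will satisfy
\begin{equation}\label{null}
\int e^{-\lambda\tau}A(t+\tau)\,F(d\tau)=0\quad\text{for all }t\ge0 .
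\end{equation}

If $\tau_0:=\min\supp F>0$, take a smooth bump supported in $(0,\tau_0)$. Then $A=0$ on $[\tau_0,\infty)$, and (\ref{null}) holds.

Otherwise $d(\lambda)>r$. Choose a finite, conjugation-symmetric collection of $d\ge r+1$ zeros $\lambda+z_1,\dots,\lambda+z_d$ of $\hat F$ with $\re z_l>0$. On $t\ge0$, let $\alpha$ solve $\prod_l(\frac d{dt}+z_l)\alpha=0$ with
\[
\alpha(0)=\dots=\alpha^{(d-2)}(0)=0,\qquad\alpha^{(d-1)}(0)=1 .
\]
Its extension by zero is in $W^{d-1,\infty}\subseteq W^{r,\infty}$. On $t\ge0$, both $\alpha$ and $A$ are combinations of functions $t^ke^{-z_lt}$, with $k$ less than the multiplicity of the zero. Each of these satisfies (\ref{null}), since $\hat F$ and its first $k$ derivatives vanish at $\lambda+z_l$.

\emph{Step 2: the plant.} Take $\Pi$ and $\vartheta$ from F4), and a large $\Delta>\tau_0$. Let $\Sigma$ be the quotient of $S^2\times\R$ by $(q,t+\Delta)\sim(\Pi q,t)$, with the flow that increases $t$ at unit speed. Let $\alpha_0\ge0$ be a nonzero smooth bump supported in $(0,\Delta)$. Define
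\begin{align*}
g(q,t)&:=\sum_{l\in\mathbb Z}\vartheta(\Pi^lq)\,\alpha(t-l\Delta),\\
\beta(q,t)&:=\sum_{l\in\mathbb Z}\big(1-\vartheta(\Pi^lq)^2\big)\,\alpha_0(t-l\Delta).
\end{align*}
Both functions respect the identification, and $\beta$ is smooth.

Composition with $\Pi^{\pm1}$ is bounded on $C^r(S^2)$. So $\|\vartheta\circ\Pi^l\|_{C^r}\le C\Gamma^{|l|}$ for some $\Gamma$ independent of $\Delta$. For large $\Delta$, the exponential decay of $\alpha$ makes the series for $g$ converge in $W^{r,\infty}_{loc}$. Embed $\Sigma$ in a Euclidean space, and extend the vector field, $g$ and $\beta$ by a tubular retraction and a cutoff. This preserves their regularity. In the bump case they are all $C^\infty$.

To check A3), consider a free solution with $y\equiv0$ and $\varrho\neq0$. Then $g$ vanishes along its forward orbit, and this forces $\vartheta(\Pi^lq)=0$ for all large $l$. In the bump case the reason is that the summands have disjoint supports. In the other case, the time derivative of $g$ of order $d-1$ jumps by $\vartheta(\Pi^lq)$ at $l\Delta$. It follows that $\int_0^\infty\beta(p(t))\,dt=\infty$, so $\varrho\to0$. The plant is therefore in $\mathcal P_r$.

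\emph{Step 3: a martingale.} Fix an output strategy. Draw independent fair signs $(\varsigma_l)_{l\in\mathbb Z}$, independently of everything else. Start at $p=(q,0)$, where $\vartheta(\Pi^lq)=\varsigma_l$ for all $l$. Then $\beta=0$ along the orbit, and
\[
g(p(t))=\sum_l\varsigma_l\,\alpha(t-l\Delta).
\]
The observations up to time $t$ involve only the signs with $l\Delta<t$.

List the following events chronologically, with signs first in case of a tie. At time $l\Delta$, $l\ge0$, reveal $\varsigma_l$. At each transmission of the fixed network, reveal the packet's delay and whether it is delivered. Let $\mathcal G_0$ contain the signs with $l<0$, the randomization, and the delays and attacks of the other networks. Let $\mathcal G_n$ add the first $n$ events. By causality, the time and type of event $n+1$, and the packet sent if there is one, are $\mathcal G_n$-measurable.

Let $g_n(t)$ be the series for $g(p(t))$ restricted to the signs in $\mathcal G_n$. Let $u_n(t)$ be the input at port $a$ that the packets among the first $n$ events would produce if no more were sent. Put
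\[
Z_n:=\int_0^\infty u_n(t)\,g_n(t)\,dt .
\]

If event $n+1$ reveals $\varsigma_l$, then
\[
Z_{n+1}-Z_n=\varsigma_l\int_0^\infty u_n(t)\,\alpha(t-l\Delta)\,dt .
\]
This has conditional mean zero, since nothing revealed earlier depends on $\varsigma_l$. If event $n+1$ is transmission $j$, then with $\delta_j$ as in Part 1),
\[
Z_{n+1}-Z_n=\delta_j\mathbf 1_j\sum_{l\Delta\le t_j}\varsigma_l\,A(t_j-l\Delta+\tau_j).
\]
Everything revealed earlier is $\mathcal F_j$-measurable, so this has conditional mean zero by (\ref{tilt}) and (\ref{null}). Both increments are uniformly bounded, because $|u_n|\le\bar u$ and $\alpha$ decays exponentially. By F3), $\PP(Z_n\to-\infty)=0$.

Up to the time of event $n$, $u_n$ and $g_n$ agree with the true signals. The rest of the integral defining $Z_n$ is uniformly bounded, again by exponential decay. So the integral in (\ref{log}), taken at the time of event $n$, differs from $Z_n$ by a bounded amount. The event times tend to infinity, and hence $\PP(\varrho\to0)=0$. By Fubini's theorem, this remains true for almost every fixed sign sequence. \qed

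Call a class of plants \emph{output-stabilizable} over the networks if each of its plants has an output strategy under which $\PP(|x(t)|_\A\to0)>0$ from every initial state. Define \emph{state-stabilizable} in the same way. These weak requirements turn out to be equivalent to UGASp under a single strategy.

\textbf{Theorem 4.} Let Assumptions 2--3 hold. For every integer $r\ge1$, the following are equivalent:
\begin{itemize}
\item[a1)] $\mathcal P_r$ is output-stabilizable;
\item[a2)] Condition 1 holds, and Condition 2 holds with order $r$;
\item[a3)] $\mathcal S_y$ renders $\A$ UGASp for every plant in $\mathcal P_r$.
\end{itemize}
The following are also equivalent:
\begin{itemize}
\item[b1)] $\mathcal P_{an}$ is state-stabilizable;
\item[b2)] Condition 1 holds;
\item[b3)] $\mathcal S_y$ renders $\A$ UGASp for every plant in $\mathcal P_{an}$;
\item[b4)] $\mathcal S_x$ renders $\A$ UGASp for every plant in $\mathcal P_1$.
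\end{itemize}

\textbf{Proof:} Every output strategy is a state strategy, and $\mathcal P_{an}\subseteq\mathcal P_r$. So Theorem 3 gives a1)$\Rightarrow$a2) and b1)$\Rightarrow$b2). Theorems 1 and 2 give a2)$\Rightarrow$a3), and show that b2) implies b3) and b4). The remaining implications hold because UGAp gives almost sure convergence. \qed

\textbf{Corollary 1.} Consider one network satisfying Assumptions 2--3, with $0\in\supp F$. Put
\[
\lambda^*_r:=\inf\{\lambda\ge0:d(\lambda)\le r\}\in[0,\infty].
\]
Then $\mathcal P_r$ is not output-stabilizable at any attack rate $\lambda<\lambda_r^*$. It is output-stabilizable at every $\lambda>\lambda^*_r$, with at most $\lfloor r/2\rfloor$ exceptions.

\textbf{Proof:} The function $d$ is nonincreasing. At most $r$ zeros have real part greater than $\lambda_r^*$, and they occur in conjugate pairs. Apply Theorem 4. \qed

Equation (\ref{tilt}) explains the direction of this threshold. Attacks remove slow packets preferentially, which the sender cannot do itself. The accompanying loss of throughput does not affect whether these plant classes can be stabilized.

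\section{Examples}\label{ex}

The first three examples concern one network.

\emph{Bounded delays.} Let $F$ have density proportional to $e^{\gamma\tau}$ on $[0,\tau_{mad}]$. The zeros of $\hat F$ are $\gamma+2\pi\imath k/\tau_{mad}$ for integers $k\ne0$. So $\mathcal P_r$ is output-stabilizable exactly when $\lambda>\gamma$, and $\mathcal P_{an}$ exactly when $\lambda\ne\gamma$. A truncated exponential law ($\gamma<0$) tolerates every attack rate. A uniform law ($\gamma=0$) tolerates every rate except zero.

\emph{Two routes.} Suppose that a packet crosses one hop with probability $1/(1+3^8)$ and nine hops otherwise, with independent $Exp(1)$ hop times. Then
\[
\hat F(z)=\frac{(1+z)^8+3^8}{(1+3^8)(1+z)^9}.
\]
The right half-plane contains two pairs of zeros, with real parts
\[
\lambda_-=3\cos\tfrac{3\pi}8-1\approx0.148,\qquad\lambda_+=3\cos\tfrac\pi8-1\approx1.772 .
\]
The attack rates that permit output stabilization are exactly the following.
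\begin{center}
\begin{tabular}{ll}
\hline
Plant class & Attack rates\\
\hline
$\mathcal P_1$ & $\lambda>\lambda_+$\\
$\mathcal P_2$, $\mathcal P_3$ & $\lambda>\lambda_-$, $\lambda\ne\lambda_+$\\
$\mathcal P_r$ with $r\ge4$, $\mathcal P_{an}$ & $\lambda\notin\{\lambda_-,\lambda_+\}$\\
\hline
\end{tabular}
\end{center}

\emph{Constant delay.} For a constant delay $\tau_0>0$, the transform $e^{-z\tau_0}$ has no zeros. So $\mathcal S_y$ stabilizes every plant in $\mathcal P_{an}$ for every $\tau_0$ and $\lambda$, without knowing either. By Theorem 3, some $C^\infty$ plant defeats every output strategy, however small $\tau_0$ is.

\emph{Rigid body.} Euler's equation $J\dot\Omega=(J\Omega)\times\Omega+u$, with $y=\Omega$ and $V=\Omega^TJ\Omega/2$, is in $\mathcal P_{an}$ for every inertia matrix $J=J^T>0$. Let each axis have its own network satisfying Assumptions 2--3 and Condition 1. Then $\mathcal S_y$ renders $\Omega=0$ UGASp, with no bound on the initial spin and no knowledge of $J$. The torque bound may be arbitrarily small and the minimum inter-transmission times arbitrarily long.

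\section{Conclusion}\label{con}

Under Assumptions 1--3, the ability of decentralized networks to stabilize a whole smoothness class of passive plants is decided by the minimum delay and by the position of the zeros of the delay transform relative to the attack rate. Whenever the class can be stabilized, one model-free decentralized strategy stabilizes it.

The finite mean of the attack durations cannot be replaced by a moment of lower order. If their tail is of order $t^{-\gamma}$ with $\gamma<1$ and $\lambda>0$, the number of attacks covering $[n,n+1]$ is Poisson with mean of order $n^{1-\gamma}$. By the Borel--Cantelli lemma, the network is then eventually jammed forever.

The criterion concerns classes of plants with compact target sets, so a particular plant may be stabilizable when it fails. The converse uses bounded commands and one packet in flight per network. Convergence rates, robustness to persistent disturbances, and the exact criterion for $C^\infty$ plants when some $d_i(\lambda_i)$ is infinite remain open.

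\end{document}
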